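\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Qo}{\bar Q^{\circ}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{Rank Collapse to the Minimum-Phase Cost in Convex\\
Inverse Optimal Control for Linear-Quadratic Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semidefinite program of Zhang, Ringh, Jiang, Li and Hu is a consistent estimator of the state weight of a linear-quadratic tracker. On human data it returned a weight that has rank one to the printed precision. We show that such a singular estimate can arise when the true weight is positive definite. We consider a plant with $n$ states and $m<n$ inputs, a reference that the plant can follow with bounded input, and a sufficiently loose norm bound in the estimator. For many long recordings, two modelling errors are shown to drive the estimate to the minimum-phase spectral factor of the true cost, with rank exactly $m$ with probability tending to one. The first is a vanishing unmodelled disturbance that excites all unactuated directions. It has a sharp threshold, at a variance inversely proportional to the mean horizon. The second is a demonstrator who plans sufficiently far beyond the end of the recording. Here the collapse occurs under an explicit matrix inequality, which holds for the device, the reference and the reported diagonal weights of the human experiment.
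\end{abstract}

\section{Introduction}

Inverse optimal control (IOC) recovers an objective function from the behaviour that it induces \cite{kalman}. The result is used for prediction, and also as a description of the demonstrator's preferences. In the finite-horizon linear-quadratic case the state weight is identifiable \cite{zuh}. Zhang, Ringh, Jiang, Li and Hu \cite{source} gave a semidefinite program that estimates it consistently from noisy tracking trajectories of random lengths. The method has been extended to indefinite weights and observation noise \cite{indef} and to the average-cost problem \cite{avg}. Other work treats unknown targets and dynamics \cite{li,cheng} and the conditioning of the inverse problem \cite{yuni}.

However, these guarantees assume that the fitted model is correct. On $500$ recordings of human elbow motion, with angle and angular velocity as states, the estimator of \cite{source} returned
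\begin{equation}\label{eq:Qest}
Q_{est}=\begin{bmatrix}0.0043&0.0017\\0.0017&0.0007\end{bmatrix}.
\end{equation}
Since $\sqrt{0.0043\cdot0.0007}\approx0.00173$, this matrix has rank one to the printed precision. Read literally, it says that the subject penalizes a single combination of the two tracking errors. Must such a singular estimate reflect the demonstrator's preferences, or can the estimator produce it?

In this work we show that the estimator can produce it, and we identify the singular weight that appears. The plant has $m<n$ inputs, the reference is dynamically feasible, and the norm bound in the estimator is inactive.
\begin{enumerate}
\item For arbitrary data, the rank of the estimate is bounded in terms of a matrix residual at the final time. If the residual is positive definite, the estimate is minimum phase and has rank at most $m$ (Theorem~\ref{thm:finite}).
\item Suppose that the recordings grow long, that their time-averaged error moments match those of a weight $\bar Q\succ0$, and that a terminal statistic converges. Then a Lyapunov equation gives a necessary and sufficient condition for convergence to the minimum-phase factor $\Qo$ of $\bar Q$ (Theorem~\ref{thm:long}).
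\item Let a vanishing unmodelled disturbance of variance $\varepsilon$ excite all unactuated directions, and let $L$ be the mean horizon. For many long recordings with $\varepsilon L\to\theta$, the estimate is consistent exactly when $\theta=0$. It tends to $\Qo$ exactly when $\theta\ge\theta_c$, for an explicit $\theta_c\in(0,\infty)$ (Theorem~\ref{thm:noise}).
\item A demonstrator who plans far beyond the end of the recording leads to the same limit under an explicit matrix inequality (Theorem~\ref{thm:plan}). In Section~\ref{sec:elbow} we verify it for the elbow set-up with the diagonal weights of \eqref{eq:Qest}. The limit then rounds to \eqref{eq:Qest}, whatever the true off-diagonal weight is.
\end{enumerate}

The closest earlier results are the following. Zhang and Ringh \cite[Prop.~2.6]{avg} describe the weights that share a stationary gain. These differ by a potential-shaping term \cite{ng}; see also \cite[Prop.~3.5]{yuni}. That such a family has a low-rank, minimum-phase extreme member is classical \cite{kalman,willems}. Our subject is which member a finite-horizon estimator selects. Schlaginhaufen and Kamgarpour \cite{sk} prove fast rates for an entropy-regularized analogue of the estimator under misspecification. Their parameter bounds concern the distance to the population minimizer, whereas we determine where the estimate goes. Jin, Li and Fridovich-Keil \cite{jin} observe numerically that finite-horizon IOC misfits receding-horizon data. We know of no earlier result on the rank or the zeros of the estimate under model error.

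\textit{Notations:} $\Sym^n$ and $\Sym^n_+$ are the symmetric and the positive semidefinite matrices, $\langle X,Y\rangle=\tr(XY)$, and $\|u\|_R^2=u^TRu$. The number of positive eigenvalues of $D$ is $n_+(D)$. A matrix is Schur if its eigenvalues lie in the open unit disc. We write $\pto$ for convergence in probability.

\section{Problem formulation}

We use the model of \cite{source}, with the common final time moved to $t=0$. Trajectory $i\in\{1,\dots,M\}$ has $N_i$ states and starts at $s_i=1-N_i$. Put $\nu=\min_iN_i$ and $L=\frac1M\sum_iN_i$. We condition on the horizons and the initial states throughout. With the tracking error $e_t=x_t-x^r_t$, the forward problem for a weight $Q\in\Sym^n_+$ and a starting time $s$ is
\begin{equation}\label{eq:forward}
\min\ \E\Big[\sum_{t=s}^{0}e_t^TQe_t+\sum_{t=s}^{-1}\|u_t\|^2\Big]
\quad\text{s.t.}\quad x_{t+1}=Ax_t+B(u_t+w_t).
\end{equation}
The $w_t\in\R^m$ are i.i.d.\ with mean zero and known covariance $\Sigma\succ0$. The next two assumptions are always in force. Both hold in the experiment of \cite{source}.

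\begin{assumption}[System dynamics]\label{as:dyn}
$(A,B)$ is controllable, $A\in\R^{n\times n}$ is invertible, and $B$ has full column rank $m<n$.
\end{assumption}

\begin{assumption}[Feasible reference]\label{as:ref}
$x^r_{t+1}=Ax^r_t+Bu^r_t$ for a bounded sequence $(u^r_t)_{t\in\mathbb Z}$.
\end{assumption}

Let $P_1=0$ and, for $t\le0$,
\begin{gather*}
\mathfrak R_t=I+B^TP_{t+1}B,\qquad K_t=\mathfrak R_t^{-1}B^TP_{t+1}A,\qquad A_t=A-BK_t,\\
P_t=Q+A^TP_{t+1}A-K_t^T\mathfrak R_tK_t .
\end{gather*}
Thus $K_0=0$ and $P_0=Q$. Dynamic programming gives the optimal control
\begin{equation}\label{eq:policy}
u_t=u^r_t-K_te_t-\kappa_t,\qquad
\kappa_t=\mathfrak R_t^{-1}(u^r_t+B^T\gamma_{t+1}),\qquad
\gamma_t=A_t^T\gamma_{t+1}-K_t^Tu^r_t,
\end{equation}
with $\gamma_0=0$. Put $\Phi(t,s)=A_{t-1}\cdots A_s$. We call $Q$ detectable if the pair $(Q,A)$ is detectable. For such $Q$, as $t\to-\infty$, $P_t$ increases to the stabilizing solution $P(Q)$ of the algebraic Riccati equation, which is continuous in $Q$ \cite{lr}. Its gain is denoted by $K(Q)$.

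The estimator of \cite{source} has the variables $Q\in\mathbb G(\varphi)=\{Q\in\Sym^n_+:\|Q\|_F\le\varphi\}$, $X_t\in\Sym^n_+$, $\eta_t\in\R^n$ and $\xi_t\in\R$, where $\varphi<\infty$. With $q_t=-Qx^r_t$, it minimizes
\begin{equation}\label{eq:sdp}
\frac1M\sum_{i}\Big[\sum_{t=s_i}^{0}\big(\|x^i_t\|_Q^2+2q_t^Tx^i_t\big)
-\|x^i_{s_i}\|^2_{X_{s_i}}-2\eta_{s_i}^Tx^i_{s_i}
+\sum_{t=s_i}^{-1}\big(\xi_t-\tr(B^TX_{t+1}B\Sigma)\big)\Big]
\end{equation}
subject to $X_0=Q$, $\eta_0=q_0$ and
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
I+B^TX_{t+1}B&B^TX_{t+1}A&B^T\eta_{t+1}\\
\ast&A^TX_{t+1}A+Q-X_t&q_t+A^T\eta_{t+1}-\eta_t\\
\ast&\ast&\xi_t
\end{bmatrix}\succeq0,\qquad \min_is_i\le t\le-1 .
\end{equation}
We write $\hat Q$ for the $Q$-component of any solution.

To describe $\hat Q$, let $p=n-m$ and let the columns of $U\in\R^{n\times p}$ be an orthonormal basis of $\ker B^T$. Define a map $\cL:\Sym^p\to\Sym^n$ and its adjoint by
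\[
\cL Y=UYU^T-A^TUYU^TA,\qquad \cL^*S=U^T(S-ASA^T)U .
\]
The \emph{class} of $Q$ is $\cC(Q)=(Q+\im\cL)\cap\Sym^n_+$. We call $Q\in\Sym^n_+$ \emph{minimum phase} if there is a $V\in\R^{n\times p}$ such that
\begin{equation}\label{eq:mp}
U^TV=I,\qquad QV=0,\qquad F:=U^TAV\ \text{is Schur}.
\end{equation}
Such a weight has rank at most $m$. If $Q=C^TC$ with $C\in\R^{m\times n}$ of rank $m$, then the eigenvalues of $F$ are the invariant zeros of $(A,B,C)$. All members of a class have the same spectral density $B^T(\bar zI-A^T)^{-1}Q(zI-A)^{-1}B$ on $|z|=1$, so $C(zI-A)^{-1}B$ is then a minimum-phase factor of this density.

The asymptotic results concern sequences of data sets and use the following assumptions.

\begin{assumption}[True weight and initial errors]\label{as:true}
The weight $\bar Q$ is positive definite, and $\|Q\|_F<\varphi$ on $\cC(\bar Q)$. The initial errors $e^i_{s_i}$ are bounded uniformly over all data sets.
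\end{assumption}

The class is compact by Lemma~\ref{lem:class}, so every large $\varphi$ is admissible. Write $\bar K=K(\bar Q)$, $\bar A=A-B\bar K$ and $\bar{\mathfrak R}=I+B^TP(\bar Q)B$.

\begin{assumption}[Demonstrator]\label{as:demo}
The demonstrator uses the optimal control for $\bar Q$ with final time $d\in\{0,1,\dots,\infty\}$ and is recorded up to time $0$. The plant is
\[
x_{t+1}=Ax_t+B(u_t+w_t)+\sqrt\varepsilon\,v_t ,
\]
where the $v_t$ are i.i.d.\ with mean zero. All noise vectors, in all trials, are independent and have finite fourth moments. Their distributions are fixed.
\end{assumption}

For $d=\infty$ the control is \eqref{eq:policy} with the constant matrices $\bar K,\bar A,\bar{\mathfrak R}$ and the bounded solution $\gamma$. We denote its steady-state error for $\varepsilon=0$ by $\bar e_t$. The model of \cite{source} is the case $d=0$, $\varepsilon=0$. The estimator is not told about $d$ or $\varepsilon$, and our problem is to \emph{determine the rank and the limit of $\hat Q$}.

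\section{Main results}

We first reduce the program to moment matching. Let
\[
\hat S=\frac1M\sum_i\sum_{t=s_i}^0e^i_te^{iT}_t,\qquad
\hat\Theta=\frac1M\sum_iU^Te^i_{s_i}e^{iT}_{s_i}U-\cL^*\hat S .
\]
For the model \eqref{eq:forward}, started from the observed initial times and states, let $J(Q)$, $S(Q)$ and $\Theta(Q)$ be the averages over $i$ of the optimal cost, of $\E\sum_te_te_t^T$, and of $\E[y_0y_0^T]$, where $y_t=U^TAe_t$. In the model $U^Te_{t+1}=y_t$, by Assumption~\ref{as:ref}. Hence the sum $\cL^*S(Q)$ telescopes, and
\begin{equation}\label{eq:cons}
\cL^*\big(\hat S-S(Q)\big)=\Theta(Q)-\hat\Theta .
\end{equation}
This is a finite-horizon form of the linear constraint on state covariances in \cite{georgiou}. If the data also satisfy $U^Te_{t+1}=y_t$, then $\hat\Theta$ is the sample second moment of the terminal error $y_0$.

\begin{lemma}\label{lem:reduce}
The estimates $\hat Q$ are the minimizers over $\mathbb G(\varphi)$ of the convex function $f(Q)=\langle Q,\hat S\rangle-J(Q)$. For $Q,Q'\in\mathbb G(\varphi)$,
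\begin{equation}\label{eq:breg}
f(Q')-f(Q)=\langle Q'-Q,\hat S-S(Q)\rangle+\cB(Q',Q),
\end{equation}
where $\cB(Q',Q)=O(\|Q'-Q\|^2)$ for fixed data. For a constant $c>0$ independent of the data,
\begin{equation}\label{eq:blow}
\cB(Q',Q)\ge\frac cM\sum_i\sum_{t=s_i+n}^{-1}\|K_t(Q')-K_t(Q)\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
For a feasible point of the program, define
\[
\mathcal V_t(x)=\|x\|^2_{X_t}+2\eta_t^Tx+\sum_{k=t}^{-1}\big(\tr(B^TX_{k+1}B\Sigma)-\xi_k\big)+\sum_{k=t}^0\|x^r_k\|_Q^2 .
\]
Then \eqref{eq:sdp} equals $\langle Q,\hat S\rangle-\frac1M\sum_i\mathcal V_{s_i}(x^i_{s_i})$, and $\mathcal V_0(x)=\|x-x^r_0\|_Q^2$. Evaluating \eqref{eq:lmi} at $(u,x,1)$ shows that it is equivalent to
\[
\mathcal V_t(x)\le\|x-x^r_t\|^2_Q+\|u\|^2+\E\,\mathcal V_{t+1}(Ax+Bu+Bw_t)\quad\text{for all }x,u .
\]
By backward induction, $\mathcal V_t$ is at most the optimal cost-to-go. The latter is feasible, so minimizing over $X,\eta,\xi$ gives $f(Q)$. The function $J$ is concave because it is a minimum of affine functions.

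Under the weight $Q'$, the policy that is optimal for $Q$ costs $J(Q)+\langle Q'-Q,S(Q)\rangle$. By completion of squares, this exceeds $J(Q')$ by
\[
\cB(Q',Q)=\frac1M\sum_i\sum_{t=s_i}^{-1}\E\big\|(K_t(Q')-K_t(Q))e_t+\kappa_t(Q')-\kappa_t(Q)\big\|^2_{\mathfrak R_t(Q')},
\]
where $e_t$ follows the policy for $Q$. This proves \eqref{eq:breg}. The quadratic bound holds because $K_t$ and $\kappa_t$ are smooth in $Q$.

Since $P_t(Q)\preceq P(\varphi I)$, all gains lie in one compact set. Time-varying feedback preserves $n$-step reachability, so compactness gives $\cov(e_t)\succeq cI$ for $t\ge s_i+n$. Together with $\mathfrak R_t\succeq I$, this proves \eqref{eq:blow}.
\end{proof}

The weight therefore acts as the multiplier of a covariance constraint, as in \cite{skelton}. The first theorem rests on the observation that the slack in this constraint is a Lyapunov certificate for the zeros of the estimate.

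\begin{theorem}[Arbitrary data]\label{thm:finite}
For any data, suppose that $\|\hat Q\|_F<\varphi$, and put $D=\Theta(\hat Q)-\hat\Theta$. Then $\rank\hat Q\le n-n_+(D)$. If $D\succ0$, and in particular if $\hat\Theta\prec0$, then $\hat Q$ is minimum phase.
\end{theorem}

\begin{proof}
Let $Z=\hat S-S(\hat Q)$. The norm bound is inactive, so Lemma~\ref{lem:reduce} gives
\begin{equation}\label{eq:kkt}
\langle Q-\hat Q,Z\rangle\ge0\quad\text{for all }Q\in\Sym^n_+ .
\end{equation}
Thus $Z\succeq0$ and $\hat QZ=0$. With $Z_1=U^TZU$, identity \eqref{eq:cons} reads $Z_1-U^TAZA^TU=D$. Hence $Z_1\succeq D$ and $\rank Z\ge n_+(D)$, which gives the rank bound.

If $D\succ0$, then $Z_1\succ0$. Put $V=ZUZ_1^{-1}$, so that $U^TV=I$ and $\hat QV=0$. By a Schur complement, $Z\succeq VZ_1V^T$. Therefore $F=U^TAV$ satisfies $Z_1-FZ_1F^T\succeq D\succ0$, and $F$ is Schur. Finally, $\hat\Theta\prec0$ implies $D\succ0$ because $\Theta(\hat Q)\succeq0$.
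\end{proof}

To pass to long recordings we need two lemmas. The first collects known facts in the form we use. Part (a) is a discrete-time form of the factorization in \cite{willems}, part (b) is from \cite[Prop.~2.6]{avg}, and part (c) is from \cite[Thm.~2.1]{zuh}.

\begin{lemma}\label{lem:class}
\begin{enumerate}
\item[(a)] The map $\cL$ is injective. For $Q\succ0$, the class $\cC(Q)$ is compact and has exactly one minimum-phase member $Q^\circ$. This member is detectable and has rank $m$. Both $Q^\circ$ and its matrix $F$ are continuous in $Q$. Every member of the class is $Q^\circ+\cL Y$ for some $Y\succeq0$.
\item[(b)] If $Q,Q'\succ0$ and $K(Q)=K(Q')$, then $Q'\in\cC(Q)$.
\item[(c)] The gains $K_{-1}(Q),\dots,K_{-n}(Q)$ determine $Q\in\Sym^n_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $x=U\zeta+Bv$ and $\zeta_+=U^TAx=U^TAU\zeta+U^TABv$. This system, with state $\zeta$ and input $v$, is controllable. Indeed, if a left eigenvector $y$ violated the Hautus test for it, then $Uy$ would violate the test for $(A,B)$. The stage cost $x^TQx$ is positive definite in $(\zeta,v)$. The associated Riccati equation therefore has a stabilizing solution $Y_Q$, continuous in $Q$ \cite{lr}, and
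\[
x^T(Q-\cL Y_Q)x=x^TQx+\zeta_+^TY_Q\zeta_+-\zeta^TY_Q\zeta=\|v+H\zeta\|_R^2
\]
with $R\succ0$ and $U^TA(U-BH)$ Schur. So $Q^\circ=Q-\cL Y_Q$ has rank $m$ and satisfies \eqref{eq:mp} with $V=U-BH$. An eigenvector of $A$ in $\ker Q^\circ=\im V$ yields an eigenvector of $F$ with the same eigenvalue. Hence $Q^\circ$ is detectable.

For any minimum-phase $Q'$, with matrices $V$ and $F$ as in \eqref{eq:mp},
\begin{equation}\label{eq:stein}
V^T(Q'+\cL Y)V=Y-F^TYF .
\end{equation}
Since $F$ is Schur, $\cL$ is injective, and $Q'+\cL Y\succeq0$ forces $Y\succeq0$. Applying this in both directions to two minimum-phase members proves uniqueness.

The stationary covariance $\Pi\succ0$ of the plant in \eqref{eq:forward} under any stabilizing gain satisfies $\cL^*\Pi=0$. Thus $\langle\cdot,\Pi\rangle$ is constant on the closed set $\cC(Q)\subset\Sym^n_+$, which is therefore compact.

(b) We have $K=B^TP(A-BK)$, and $A-BK=(I+BB^TP)^{-1}A$ is invertible. Equal gains thus give $(P'-P)B=0$, that is, $P'-P=UYU^T$ for some $Y$. Subtracting the two Riccati equations gives $Q'-Q=\cL Y$.

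(c) Let $\Delta$ denote differences between two weights with these gains. As in (b), $\Delta P_{t+1}B=0$ and $\Delta P_t=\Delta Q+A^T\Delta P_{t+1}A$ for $-n\le t\le-1$. Since $\Delta P_0=\Delta Q$, we get $(A^T)^j\Delta QA^jB=0$ for $0\le j<n$. Assumption~\ref{as:dyn} gives $\Delta Q=0$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let Assumption~\ref{as:true} hold.
\begin{enumerate}
\item[(a)] Let $Q_*\in\Sym^n_+$ be detectable. As $t\to-\infty$, $K_t(Q)\to K(Q)$ uniformly for $Q\in\Sym^n_+$ near $Q_*$. As $Q\to Q_*$ and $\nu\to\infty$, $\Theta(Q)$ tends to a limit $\Theta_\infty(Q_*)$ that does not depend on the data.
\item[(b)] Let Assumption~\ref{as:demo} hold. There are a constant $C$ and a sequence $\omega_j\downarrow0$, independent of $d$ and $\varepsilon$, such that
\begin{equation}\label{eq:turnpike}
\big\|\E[e^i_te^{iT}_t]-\E[\bar e_t\bar e_t^T]\big\|\le\omega_{\min(t-s_i,\,d-t)}+C\varepsilon .
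\end{equation}
For $\varepsilon\le1$, the fourth moments of $e^i_t$ are uniformly bounded. If $\nu\to\infty$ and $\varepsilon\to0$, then $(\hat S-S(\bar Q))/L\pto0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Detectability is an open condition. By Dini's theorem, $P_t(Q)\to P(Q)$ uniformly on a compact neighbourhood of $Q_*$, and so do the gains. Take a norm in which $A-BK(Q_*)$ is a strict contraction. On a smaller neighbourhood, $A_t(Q)$ is then a uniform contraction for all but a fixed finite set of $t$. Hence $\|\Phi(t,s)\|\le C\rho^{t-s}$ there, with $\rho<1$. By \eqref{eq:policy},
\begin{equation}\label{eq:series}
\gamma_t=-\sum_{k=t}^{-1}\Phi(k,t)^TK_k^Tu^r_k,\qquad
e_t=\Phi(t,s)e_s+\sum_{k=s}^{t-1}\Phi(t,k+1)B(w_k-\kappa_k).
\end{equation}
So $\kappa_t$ is uniformly bounded. The terms of the last sum are continuous in $Q$, do not depend on $s$, and decay geometrically in mean square. Dominated convergence gives the limit of $\Theta(Q)$.

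(b) The demonstrator satisfies \eqref{eq:series} with final time $d$ and the extra input $\sqrt\varepsilon v_k$. The same geometric bound holds for every $d$, which bounds the fourth moments. The extra input adds $O(\varepsilon)$ to the second moment. As $d-t\to\infty$, the coefficients at each fixed lag approach those of $\bar e_t$. The convergence is uniform in $t$ because $u^r$ is bounded. This gives \eqref{eq:turnpike}.

Apply \eqref{eq:turnpike} to the demonstrator and to the model, and sum over $t$. This yields $\E\hat S-S(\bar Q)=o(L)$. For $k\ge t$, the error $e_k$ is $\Phi(k,t)e_t$ plus a term independent of $e_t$. So the entries of $e_te_t^T$ and $e_ke_k^T$ have covariances $O(\rho^{k-t})$, and the entries of $\hat S/L$ have variances $O(1/(ML))$.
\end{proof}

From now on, $V$ and $F$ are the matrices \eqref{eq:mp} of $\Qo$. For $D\in\Sym^p$, let
\[
\Lambda[D]=\sum_{j\ge0}F^jD(F^T)^j
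\]
be the solution of $\Lambda-F\Lambda F^T=D$. The next theorem is deterministic. It says that the bulk of the recordings determines the class, while $\hat\Theta$ decides whether the limit is $\bar Q$, $\Qo$ or neither.

\begin{theorem}[Long recordings]\label{thm:long}
Under Assumption~\ref{as:true}, consider data sets with $\nu\to\infty$ and $\hat S-S(\bar Q)=o(L)$.
\begin{enumerate}
\item[(a)] The distance from $\hat Q$ to $\cC(\bar Q)$ tends to zero. Along any subsequence on which $\hat Q$ is minimum phase, $\hat Q\to\Qo$ and eventually $\rank\hat Q=m$.
\end{enumerate}
Suppose in addition that $\hat\Theta\to\Theta_*$, and put $\Lambda_*=\Lambda[\Theta_\infty(\Qo)-\Theta_*]$.
\begin{enumerate}
\item[(b)] If $\Theta_*=\Theta_\infty(\bar Q)$, then $\hat Q\to\bar Q$. Otherwise $\bar Q$ is not a limit point of $\hat Q$.
\item[(c)] If $\Lambda_*\succeq0$, then $\hat Q\to\Qo$. Otherwise $\Qo$ is not a limit point of $\hat Q$.
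\item[(d)] If $\Lambda_*\succ0$, then eventually $\hat Q$ is minimum phase and has rank exactly $m$.
\end{enumerate}
The same holds for the minimizers of $f$ when $\hat S\in\Sym^n$ is not computed from trajectories.
\end{theorem}

\begin{proof}
(a) Put $Q'=(\hat Q+\bar Q)/2$. By convexity $f(Q')\le f(\bar Q)$, so \eqref{eq:breg} gives $\cB(Q',\bar Q)=o(L)$. Let $Q'\to Q'_*$ along a subsequence. Then $Q'_*\succ0$, and \eqref{eq:blow} and Lemma~\ref{lem:limit}(a) give
\[
\liminf\cB(Q',\bar Q)/L\ge c\|K(Q'_*)-\bar K\|_F^2 .
\]
So $Q'_*\in\cC(\bar Q)$ by Lemma~\ref{lem:class}(b). Hence every limit point of $\hat Q$ lies in $\cC(\bar Q)$. In particular, the norm bound is eventually inactive, and $\hat Q\in\cC(\tilde Q)$ for some $\tilde Q\to\bar Q$. If $\hat Q$ is minimum phase and $\tilde Q\succ0$, then $\hat Q=\tilde Q^\circ$. The rest of (a) follows from Lemma~\ref{lem:class}(a).

For (b) and (c), fix a detectable $Q_*\in\cC(\bar Q)$ and consider the condition
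\begin{equation}\label{eq:vi}
\langle Y,\Theta_\infty(Q_*)-\Theta_*\rangle\ge0\quad\text{whenever }Q_*+\cL Y\succeq0 .
\end{equation}
We show i) that \eqref{eq:vi} holds if $Q_*$ is a limit point of $\hat Q$, and ii) that \eqref{eq:vi} implies $\hat Q\to Q_*$.

For i), take $Y$ with $Q_*+\cL Y\succ0$. Along the subsequence, eventually $\hat Q+\cL Y\succ0$. Then \eqref{eq:kkt} and \eqref{eq:cons} give $\langle Y,\Theta(\hat Q)-\hat\Theta\rangle\ge0$, and we pass to the limit by Lemma~\ref{lem:limit}(a). Such $Y$ are dense among those in \eqref{eq:vi}, because the class contains $\bar Q\succ0$.

For ii), put $\delta=\|\tilde Q-\bar Q\|/\lambda_{\min}(\bar Q)$ and $Q''=(1-\delta)Q_*+\delta\bar Q+(\tilde Q-\bar Q)$. Then $Q''\to Q_*$, and eventually $Q''\in\cC(\tilde Q)\cap\mathbb G(\varphi)$. Write $\hat Q-Q''=\cL Y''$. The matrices $Y''$ are bounded, and each of their limit points $Y$ satisfies $Q_*+\cL Y\succeq0$. By \eqref{eq:cons} and \eqref{eq:breg},
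\[
0\ge f(\hat Q)-f(Q'')=\langle Y'',\Theta(Q'')-\hat\Theta\rangle+\cB(\hat Q,Q'') .
\]
The inner product has nonnegative lower limit by \eqref{eq:vi}, so $\cB(\hat Q,Q'')\to0$. By \eqref{eq:blow}, every limit point of $\hat Q$ has the same gains $K_{-1},\dots,K_{-n}$ as $Q_*$. By Lemma~\ref{lem:class}(c), it equals $Q_*$.

For $Q_*=\bar Q$, every small $Y$ is allowed in \eqref{eq:vi}. This proves (b). For $Q_*=\Qo$, the inner product in \eqref{eq:vi} equals $\langle Y-F^TYF,\Lambda_*\rangle$. By \eqref{eq:stein}, $\Lambda_*\succeq0$ therefore implies \eqref{eq:vi}. Conversely, given $\Xi\succ0$, solve $Y-F^TYF=\Xi$. Then $\cL Y$ is positive definite on $\ker\Qo=\im V$, so $\Qo+\alpha\cL Y\succ0$ for small $\alpha>0$. Thus \eqref{eq:vi} implies $\langle\Xi,\Lambda_*\rangle\ge0$ for all $\Xi\succ0$. This proves (c).

(d) Let $\tilde F$ belong to $\tilde Q^\circ$, and write $\hat Q=\tilde Q^\circ+\cL Y$. By \eqref{eq:stein}, $\Xi=Y-\tilde F^TY\tilde F\succeq0$. The solution of $\tilde\Lambda-\tilde F\tilde\Lambda\tilde F^T=\Theta(\tilde Q^\circ)-\hat\Theta$ tends to $\Lambda_*$. Eventually, therefore, $\tilde\Lambda\succ0$, $\tilde Q^\circ\in\mathbb G(\varphi)$ and
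\[
0\ge f(\hat Q)-f(\tilde Q^\circ)\ge\langle Y,\Theta(\tilde Q^\circ)-\hat\Theta\rangle=\langle\Xi,\tilde\Lambda\rangle .
\]
Hence $\Xi=0$, so $Y=0$ and $\hat Q=\tilde Q^\circ$.
\end{proof}

We now turn to the two modelling errors. Theorem~\ref{thm:long} also applies when its hypotheses hold in probability, since every subsequence then has a further subsequence along which they hold almost surely. In the first result the demonstrator is exactly optimal and uses the correct final time.

\begin{theorem}[Sharp threshold for an unmodelled disturbance]\label{thm:noise}
Let Assumptions~\ref{as:true} and \ref{as:demo} hold with $d=0$ and $\Omega:=U^T\cov(v_t)U\succ0$. Define
\[
\theta_c=\lambda_{\max}\Big(\Lambda[\Omega]^{-1}\,\Lambda\big[\Theta_\infty(\bar Q)-\Theta_\infty(\Qo)\big]\Big).
\]
Then $0<\theta_c<\infty$. Let $M,\nu\to\infty$, $\varepsilon\to0$ and $\varepsilon L\to\theta\in[0,\infty]$.
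\begin{enumerate}
\item[(a)] $\hat Q\pto\bar Q$ if and only if $\theta=0$.
\item[(b)] $\hat Q\pto\Qo$ if and only if $\theta\ge\theta_c$.
\item[(c)] If $\theta>\theta_c$, then $\hat Q$ is minimum phase of rank $m$ with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\Lambda_\theta=\Lambda[\Theta_\infty(\Qo)-\Theta_\infty(\bar Q)+\theta\Omega]$. Since $\Lambda[\Omega]\succ0$, we have $\Lambda_\theta\succeq0$ exactly when $\theta\ge\theta_c$, and $\Lambda_\theta\succ0$ exactly when $\theta>\theta_c$. To see that $\theta_c>0$, take $\hat S=S(\bar Q)$. Then $\bar Q$ minimizes $f$, and $\hat\Theta\to\Theta_\infty(\bar Q)$. As $\bar Q\ne\Qo$, Theorem~\ref{thm:long}(c) shows that $\Lambda_0\not\succeq0$.

For the actual data, $U^Te_{t+1}=y_t+\sqrt\varepsilon\,\tilde v_t$ with $\tilde v_t=U^Tv_t$. Hence
\[
\hat\Theta=\frac1M\sum_iy^i_0y^{iT}_0
-\frac\varepsilon M\sum_i\sum_{t=s_i}^{-1}\tilde v^i_t\tilde v^{iT}_t
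-\frac{\sqrt\varepsilon}M\sum_i\sum_{t=s_i}^{-1}\big(\tilde v^i_ty^{iT}_t+y^i_t\tilde v^{iT}_t\big).
\]
The first term has mean $\Theta(\bar Q)+O(\varepsilon)$ and variance $O(1/M)$. The second is $-\varepsilon(L-1)(\Omega+o_p(1))$ by the law of large numbers. The third is a sum of martingale differences and has second moment $O(\varepsilon L/M)$.

If $\theta<\infty$, it follows that $\hat\Theta\pto\Theta_\infty(\bar Q)-\theta\Omega$. By Lemma~\ref{lem:limit}(b), Theorem~\ref{thm:long} applies with $\Lambda_*=\Lambda_\theta$ and gives all three claims. If $\theta=\infty$, then $\hat\Theta/(\varepsilon L)\pto-\Omega\prec0$, and the claims follow from Theorems~\ref{thm:finite} and \ref{thm:long}(a).
\end{proof}

In the second result the plant and the noise model are exact, but the demonstrator does not treat the end of the recording as a deadline. Define
\begin{gather*}
W=\sum_{j\ge0}\bar A^jB\bar{\mathfrak R}^{-1}B^T(\bar A^T)^j,\qquad
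\Pi=\sum_{j\ge0}\bar A^jB\Sigma B^T(\bar A^T)^j,\qquad P^\circ=P(\Qo),\\
G=(W^{-1}-P^\circ)^{-1},\qquad
\Gamma=U^T\big(\lambda_{\min}(\Sigma)\,G-\Pi\big)U,\qquad
\mu=U^TA\,\E\bar e_0 .
\end{gather*}
The proof below shows that $G$ exists and is positive definite. The reference enters only through $\mu$, which is zero if $u^r=0$.

\begin{theorem}[Planning beyond the recording]\label{thm:plan}
Let Assumptions~\ref{as:true} and \ref{as:demo} hold with $\varepsilon=0$. There is a finite $d_0$ such that the following hold for every $d\in[d_0,\infty]$, as $M,\nu\to\infty$.
\begin{enumerate}
\item[(a)] If $\Gamma\succ0$, then $\rank\hat Q\le m+1$ with probability tending to one.
\item[(b)] If $\Gamma\succ\mu\mu^T$, then $\hat Q\pto\Qo$, and $\hat Q$ is minimum phase of rank $m$ with probability tending to one.
\end{enumerate}
\end{theorem}

\begin{proof}
We bound the predicted terminal moment from below on the whole class. For $j\ge n$, let
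\[
G_j(Q)=\sum_{t=1-j}^0\Phi(1,t+1)B\mathfrak R_t^{-1}B^T\Phi(1,t+1)^T\succ0 .
\]
We have $A_0=A$, $U^TB=0$ and $\Sigma\succeq\lambda_{\min}(\Sigma)\mathfrak R_t^{-1}$. Thus \eqref{eq:series} gives
\begin{equation}\label{eq:thetalow}
\Theta(Q)\succeq\lambda_{\min}(\Sigma)\,U^TG_j(Q)U\qquad\text{if }\nu\ge j .
\end{equation}

Adding $\cL Y$ to the weight and $UYU^T$ to the solution preserves the algebraic Riccati equation, its gain and $\bar{\mathfrak R}$. Now let $Q=\Qo+\cL Y\in\cC(\bar Q)$, so that $Y\succeq0$. Consider the trajectories of $x_{t+1}=Ax_t+Bu_t$ with $x_{1-j}=0$ and $x_1=x$. Completing squares with $P_t(Q)$, and then with $P^\circ+UYU^T$, gives
\[
\sum_{t=1-j}^0\big(\|x_t\|_Q^2+\|u_t\|^2\big)
=\sum_{t=1-j}^0\|u_t+K_tx_t\|^2_{\mathfrak R_t}
=\sum_{t=1-j}^0\|u_t+\bar Kx_t\|^2_{\bar{\mathfrak R}}-x^T(P^\circ+UYU^T)x .
\]
Minimizing the last two expressions over these trajectories is a minimum-energy problem in each case. It yields
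\[
G_j(Q)^{-1}=W_j^{-1}-P^\circ-UYU^T,
\]
where $W_j$ is the sum of the first $j$ terms of $W$. This is a control form of the two-filter smoothing formula \cite{fraser}. It shows that $G_j(Q)\succeq G_j(\Qo)$. Since $\Qo$ is detectable, its transition matrices decay geometrically, and $G_j(\Qo)$ increases to a finite limit. By the last display, this limit is $G$.

Fix $\delta>0$. Choose $j$ large, and use \eqref{eq:thetalow}, the continuity of $G_j$, Lemma~\ref{lem:limit}(b) and Theorem~\ref{thm:long}(a). With probability tending to one, the norm bound is inactive and
\[
\Theta(\hat Q)\succeq\lambda_{\min}(\Sigma)U^TGU-\delta I .
\]
On the other hand, $\hat\Theta=\frac1M\sum_iy^i_0y_0^{iT}$, and $U^TA\bar e_0$ has second moment $U^T\Pi U+\mu\mu^T$. By \eqref{eq:turnpike} and Chebyshev's inequality, there is a $d_0$ such that, for $d\ge d_0$,
\[
\hat\Theta\preceq U^T\Pi U+\mu\mu^T+\delta I
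\]
with probability tending to one. On both events, $D\succeq\Gamma-\mu\mu^T-2\delta I$. For small $\delta$, this gives $n_+(D)\ge p-1$ in case (a) and $D\succ0$ in case (b). Theorems~\ref{thm:finite} and \ref{thm:long}(a) finish the proof.
\end{proof}

The condition $\Gamma\succ0$ holds for a broad family of sampled systems, in any dimension.

\begin{corollary}[Fast sampling]\label{cor:fast}
Let $(A,B)$ be the zero-order-hold discretization, with period $h$, of a controllable pair $(A_c,B_c)$, where $B_c$ has full column rank $m<n$. Fix $\bar Q\succ0$, and let $K_c$ be the continuous-time optimal gain for the weights $(\bar Q,I)$. Suppose that $\Sigma=\sigma^2I$ and that $(K_c,A_c)$ is observable. Then $\Gamma\succ0$ for all small $h$. Thus Theorem~\ref{thm:plan}(a) applies for every bounded $u^r$, and Theorem~\ref{thm:plan}(b) applies whenever $\mu=0$.
\end{corollary}

\begin{proof}
The equation $P^\circ=\bar A^TP^\circ\bar A+\Qo+\bar K^T\bar K$ gives
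\[
P^\circ\succeq\mathcal O:=\sum_{j\ge0}(\bar A^T)^j\bar K^T\bar K\bar A^j .
\]
Since $0\preceq W^{1/2}P^\circ W^{1/2}\prec I$, we have $G\succeq W+WP^\circ W$. Also $\Pi\preceq\sigma^2\|\bar{\mathfrak R}\|W$. Therefore
\begin{equation}\label{eq:gap}
\Gamma\succeq\sigma^2U^T\big(W\mathcal OW-(\|\bar{\mathfrak R}\|-1)W\big)U .
\end{equation}
In the unknown $hP$, the discrete Riccati equation is a smooth perturbation of the continuous one. The derivative of the latter at its stabilizing solution is an invertible Lyapunov operator. By the implicit function theorem, $\bar K\to K_c$, $\bar A=I+h(A_c-B_cK_c)+o(h)$ and $\bar{\mathfrak R}=I+O(h)$. The Lyapunov equations for $W$ and $\mathcal O$ then give $W/h\to W_c$ and $h\mathcal O\to\mathcal O_c$. These limits are the controllability and observability Gramians of $(A_c-B_cK_c,B_c,K_c)$, and both are positive definite. The bracket in \eqref{eq:gap} is $hW_c\mathcal O_cW_c+o(h)$, which is positive definite for small $h$.
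\end{proof}

The condition on $\Sigma$ is automatic for a single input. The observability condition is automatic if $A_c$ has no eigenvalue in the open left half-plane, as for a chain of integrators, because $K_c$ is stabilizing.

\begin{remark}
For $d=\infty$, the law of the data depends on $\bar Q$ only through $\bar K$ and $\bar{\mathfrak R}$, and hence only through its class. No estimator can then recover $\bar Q$. For the same reason, $\bar Q$ and $\Qo$ give identical steady-state tracking of every feasible reference. Validation on new feasible references therefore cannot separate them in steady state.
\end{remark}

\begin{remark}\label{rem:diag}
The residual $D$ distinguishes a truly singular weight from these artefacts, and it needs no new data. Under the hypotheses of the consistency theorem in \cite{source}, that theorem and the law of large numbers give $D\pto0$, whatever the rank of the true weight. In Theorem~\ref{thm:noise}(c) and Theorem~\ref{thm:plan}(b), the proofs show that $D$ stays away from zero with probability tending to one.
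\end{remark}

\section{The elbow-tracking experiment revisited}\label{sec:elbow}

\subsection{Experimental set-up}

The device in \cite{source} is a double integrator with inertia $I_0=0.2\cdot0.255^2$, sampled with period $h=0.05$. We measure the angle in units of $h^2/I_0$ and the velocity in units of $h/I_0$. This does not change the sign of the scalar $\Gamma$, and it gives
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad
B=\begin{bmatrix}1/2\\1\end{bmatrix},\qquad
\bar Q=\begin{bmatrix}a^2&r\\r&b^2\end{bmatrix},\qquad a,b>0,\quad|r|<ab .
\]
The vector $U$ is proportional to $\ell=[1,-1/2]^T$, and $\im\cL$ consists of the symmetric matrices with zero diagonal. The class is therefore the segment $-ab\le r\le ab$. Its minimum-phase member is the endpoint $r=ab$, with $F=(2b-a)/(2b+a)$.

Put $\beta=\sqrt{4+b^2}$, let $g>1$ solve $g+1/g=\beta+a/2$, and put $\tau=g-1/g$. Substitution in the Riccati and Lyapunov equations verifies that
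\begin{gather*}
\bar{\mathfrak R}=g^2,\qquad \bar K=\frac1g\begin{bmatrix}a&\tau+a/2\end{bmatrix},\qquad
W^{-1}=\tau\begin{bmatrix}2a&0\\0&\beta\end{bmatrix},\qquad \Pi=\Sigma g^2W,\\
P^\circ=a\Big(\tau+\frac a2-b\Big)\ell\ell^T+g\begin{bmatrix}0&a\\a&\tau-a\end{bmatrix}.
\end{gather*}
It follows that
\[
\ell^TW\ell=\frac{g+1/g}{2a\beta\tau},\qquad
\frac1{\ell^TG\ell}=a\Big(\tau+b-\frac a2-\frac a{g\tau}\Big).
\]
Thus $\Gamma>0$ if and only if
\begin{equation}\label{eq:elbow}
g^2\Big(g+\frac1g\Big)\Big(\tau+b-\frac a2-\frac a{g\tau}\Big)<2\beta\tau .
\end{equation}

The training reference of \cite{source} has the input $0.01\sin(\pi t/40)$ and ends at $t=120$. In our time convention, and continued periodically, $u^r_t=-0.01\sin(\pi t/40)$ is an odd sequence. This gives $\mu=0$, as follows. Put $\zeta_t=\ell^TA\,\E\bar e_t$ and $\nabla^2\zeta_t=\zeta_{t+1}-2\zeta_t+\zeta_{t-1}$. The mean errors are $(\zeta_t+\zeta_{t-1})/2$ and $\zeta_t-\zeta_{t-1}$, and the mean control is $\nabla^2\zeta_t+u^r_t$. As a limit of finite-horizon optimal means, $\zeta$ satisfies the Euler--Lagrange equation
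\[
\big[(\nabla^2)^2-b^2\nabla^2+a^2(1+\nabla^2/4)\big]\zeta=-\nabla^2u^r .
\]
The symbol of the operator on the left is positive on the unit circle, so the bounded solution is unique. The operator commutes with time reversal. Hence $\zeta$ is odd and $\zeta_0=0$.

\subsection{Results at the reported weights}

The diagonal of \eqref{eq:Qest} gives $a\approx0.01261$, $b\approx0.1017$, $g\approx1.0988$ and $\tau\approx0.1888$. The two sides of \eqref{eq:elbow} are approximately $0.542$ and $0.756$, so Theorem~\ref{thm:plan}(b) applies for every noise variance.

Consider, then, a subject with any positive definite weight that has this diagonal, for example $\operatorname{diag}(0.0043,0.0007)$. Suppose that the subject plans as if the sinusoid continued well past the end of the trial. For many long recordings, the estimate has rank one with probability tending to one, and in the original units
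\[
\hat Q\pto\Qo\approx\begin{bmatrix}0.0043&0.00173\\0.00173&0.0007\end{bmatrix}.
\]
This rounds to \eqref{eq:Qest}. The diagonal is an input to the calculation, while the sign and size of the off-diagonal entry are its output. A disturbance above the threshold of Theorem~\ref{thm:noise} gives the same limit.

We do not claim that either mechanism was at work in the actual experiment. We have not analysed the recordings, our limit theorems do not give an explicit sufficient length, and the printed digits allow $r/(ab)$ to be as small as $0.91$. The calculation shows that \eqref{eq:Qest} alone does not establish a rank-one preference.

\subsection{A high-gain counterexample}

Some condition on $\Gamma$ is needed in Theorem~\ref{thm:plan}(b), even when $\mu=0$. Take $u^r=0$, $\Sigma=1$, $d=\infty$ and $b=a/2$, with $a$ large. With $z_t=\ell^TAe_t$, the state cost of $\Qo$ is $a^2z_t^2$, and $z_{t+1}=2z_t-z_{t-1}+u_t+w_t$.

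The noise-free cost of the deadbeat control, apart from the current state cost, does not depend on $a$. So the optimal closed-loop coefficients of $z_t$ and $z_{t-1}$ are $O(1/a)$, uniformly in $t$. The last step of the model is $z_0=(2z_{-1}-z_{-2})/(1+a^2)+w_{-1}$. Hence its long-horizon terminal variance is $1+(5+o(1))a^{-4}$.

By the formula for $\bar K$, the demonstrator's coefficients are $(4+o(1))a^{-2}$ and $-(1+o(1))a^{-2}$. Its variance is therefore $1+(17+o(1))a^{-4}$. Thus $\Lambda_*<0$ for large $a$, and $\hat Q$ does not converge to $\Qo$ by Theorem~\ref{thm:long}(c).

\section{Conclusion and future work}

For an underactuated plant, a feasible reference and an inactive norm bound, we have reached the following conclusions about the estimator of \cite{source}.
\begin{enumerate}
\item A positive definite terminal residual forces a minimum-phase estimate of rank at most $m$, for any data.
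\item Consistency is not robust uniformly in the horizon. For many long recordings, a disturbance in all unactuated directions with variance of order $1/L$ can replace a positive definite weight by its minimum-phase factor, and the threshold is sharp.
\item Planning far beyond the recording has the same effect when $\Gamma\succ\mu\mu^T$. This inequality holds for the elbow set-up at the reported diagonal weights.
\end{enumerate}
Future work includes explicit bounds on the required recording length, an extension of Corollary~\ref{cor:fast} to anisotropic noise, and an evaluation of the residual in Remark~\ref{rem:diag} on human data.

\end{document}
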